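# The Smoothed Complexity of Learning Stackelberg Equilibria from Repeated Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

How long does a principal need to learn an optimal commitment against an agent whose utilities she does not know? Ananthakrishnan, Dagan and Yang (2025) studied this question for mean-based agents whose utilities are perturbed by Gaussian noise, and relaxed the goal to a *local* Stackelberg equilibrium. We determine the complexity of the *global* problem in that model. Suppose each player has at most $N$ actions and the noise level is $N^{-0.49}\le\sigma\le c/\sqrt{\log N}$. Then the optimal number of best-response queries is $N^{\Theta(\log^2N/\sigma^2)}$, and the optimal number of rounds against a mean-based agent is exponential in that quantity. The upper bound needs no assumption on the best-response regions. It follows from a structural theorem: smoothed games have *exact* Stackelberg strategies of support $O(\log^2N/\sigma^2)$. For local equilibria, polynomially many queries suffice at radius $\sigma^5/\log^6N$. At radius $\delta\gg\sigma\log^{3/2}N$ they do not, and there is no polynomial time approximation scheme (PTAS).

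## 1 Introduction

Consider a *principal* who repeatedly plays a finite game against a learning *agent*. If she knew the agent's utilities, she could compute a Stackelberg strategy by linear programming and play it forever. Without that knowledge, she must learn the strategy from the agent's behavior. How many interactions does this take?

Two obstacles are known. First, a valuable response may be induced only by a tiny set of strategies. Even with an oracle for the agent's best response, exponentially many queries are needed in the worst case (Peng et al., 2019). Second, a *mean-based* agent responds to the average of all past play, which moves slowly. Brown et al. (2023) simulate $Q$ queries in a number of rounds exponential in $Q$. They also give games that need exponentially many rounds. Since $Q$ can itself be exponential, these two bounds are an exponential apart.

Ananthakrishnan, Dagan and Yang (2025), henceforth ADY, made two changes to the problem: they perturbed the agent's utilities, and they asked only for a local equilibrium. This leaves open what each change accomplishes. Does noise alone make the global equilibrium easier to learn? How local must an equilibrium be before locality helps?

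### 1.1 Our contribution

We answer the first question with matching bounds, and the second up to a polynomial in the noise level. Write $L=\ln N$, and let $\delta$ be the radius of the local equilibrium.

| Target | Best-response queries | Rounds against fictitious play |
|---|---|---|
| Global, $N^{-0.49}\le\sigma\le c/\sqrt L$ | $N^{\Theta(L^2/\sigma^2)}$ | $\exp\big(N^{\Theta(L^2/\sigma^2)}\big)$ |
| Local, $CL^{3/2}\le\delta/\sigma\le N^{0.49}$ | at least $N^{\Omega(\delta^2/\sigma^2)}$ | at least $\exp\big(N^{\Omega(\delta^2/\sigma^2)}\big)$ |
| Local, $\delta\le\sigma^5/L^6$ | at most $\mathrm{poly}(N)$ | at most $\exp(\mathrm{poly}(N))$ |

Inverse-polylogarithmic noise thus lowers the query complexity of the global problem from exponential to quasi-polynomial. To our knowledge, this is the first subexponential bound for large games that assumes no structure, volume or margin condition.

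For small noise, and hence in the worst case, we obtain a lower bound of $\exp(\exp(N^{0.99}))$ rounds. This strengthens the bound of Brown et al. from exponential to doubly exponential, and it holds even for local equilibria of constant radius.

**Technical Contributions.**

- **Exact sparsity.** Sampling from a Stackelberg strategy changes the agent's utilities slightly, which can change the best response. We sample from the *dual* solution instead. A large primal support forces many coordinates of a Gaussian vector to tie for the maximum. We exclude this with an inequality that is linear in level counts, and therefore survives averaging over the samples.
- **Noise as a hiding place.** In our hard game, the valuable action is induced only by spreading weight over about $L^2/\sigma^2$ coordinates on which its noise is unusually large. Finding them is hard even when the unperturbed game is known.
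- **Local optimality without a neighbor search.** Our local algorithm optimizes only over actions it has seen. Lowering the utility of an unseen action does not change the run. We use this to show that no unseen action is likely to be a best response near the output.

### 1.2 Related Work

Learning a commitment from best responses was studied by Letchford et al. (2009), Peng et al. (2019) and Bacchiocchi et al. (2024). Their general bounds are exponential when both players have many actions. Blum et al. (2014) and Haghtalab et al. (2022, 2023) optimize over best-response regions through membership queries, as our local algorithm does. Their global guarantees use security-game structure or lower bounds on the size of the regions. Our conversion of queries into rounds follows Brown et al. (2023). The doubly exponential bound of Anagnostides et al. (2026) concerns a different question, the convergence of fictitious play in many-player potential games.

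Sparse *approximate* strategies obtained by sampling go back to Althöfer (1994) and Lipton et al. (2003). Gan et al. (2023) use them for robust Stackelberg equilibria. Exact sparsity is known for fully random quadratic programs over the simplex (Chen et al., 2013). In contrast, Nash equilibria of random zero-sum games are dense (Jonasson, 2004) and stay dense under bounded noise (Boodaghians et al., 2020).

We borrow three further devices. Random sign vectors penalize concentrated strategies, as in Boodaghians et al. and in the theory of random polytopes (Litvak et al., 2005). A random objective isolates an optimum (Mulmuley et al., 1987). Conditioning on all but one random coefficient bounds a gap (Beier and Vöcking, 2006).

## 2 Model

The principal has $m$ actions and the agent has $n$, where $2\le m,n\le N$. Let $\Delta$ be the principal's simplex of mixed strategies. The utility matrices are $U_1,U_2\in\mathbb R^{m\times n}$, with columns $a_b$ and $u_b$. If the principal plays $x$ and the agent plays $b$, they receive $\langle a_b,x\rangle$ and $\langle u_b,x\rangle$ respectively. The principal knows $U_1$ but not $U_2$.

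**Repeated Games.** In round $t$ the principal plays $x^{(t)}\in\Delta$ and observes the agent's action. Her average strategy is $\bar x^{(t)}=\frac1t\sum_{s\le t}x^{(s)}$.

### 2.1 Principal's Benchmarks

Let $\mathsf{BR}(x)=\arg\max_b\langle u_b,x\rangle$ and $V(x)=\max_{b\in\mathsf{BR}(x)}\langle a_b,x\rangle$. The Stackelberg value is $\mathrm{StackVal}=\max_xV(x)$. A strategy is *$\varepsilon$-optimal* if $V(x)\ge\mathrm{StackVal}-\varepsilon$.

**Definition 2.1 (ADY).** A strategy $x$ is an *$(\varepsilon,\delta)$-local Stackelberg strategy* if $V(x')\le V(x)+\varepsilon\delta$ for every $x'\in\Delta$ with $\|x'-x\|_1\le\delta$.

### 2.2 Agent's algorithm

A *best-response query* at $x$ returns the lowest-indexed element of $\mathsf{BR}(x)$. *Fictitious play* plays action $1$ in round $1$. In round $t+1$ it plays the answer to the query $\bar x^{(t)}$.

**Definition 2.2 (Braverman et al., 2018; ADY).** An agent is *mean-based* with rate $\mu_t$ if, in round $t$, each action that is more than $\mu_t$ worse than the best response to $\bar x^{(t-1)}$ has probability at most $\mu_t$.

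Our upper bound assumes a known polynomial rate, $\mu_t\le N^{O(1)}t^{-\Omega(1)}$. This covers fictitious play and the usual tunings of Multiplicative Weights and Follow the Perturbed Leader.

### 2.3 Geometric Interpretation

The *margin* of action $b$ at $x$ is the concave function
$$\gamma_b(x)=\min_{c\ne b}\langle u_b-u_c,x\rangle .$$
The best-response polytope of $b$ is $P_b=\{x\in\Delta:\gamma_b(x)\ge0\}$. A strategy is *$k$-sparse* if it has at most $k$ nonzero coordinates.

### 2.4 Our Assumptions

We use the smoothed model of Spielman and Teng (2004), in the form adopted by ADY.

**Assumption 2.3 (Gaussian smoothing).** The matrices $U_1,\overline U_2\in[0,1]^{m\times n}$ are arbitrary. After they are fixed, $U_2=\overline U_2+\sigma W$, where $W$ has independent standard Gaussian entries. The noise level is known, and $1/N\le\sigma\le1/\sqrt L$.

Throughout, $N$ is sufficiently large and $\Lambda=4\sqrt L$. Let $E_0$ be the event that all $|W_{ib}|\le\Lambda$. It fails with probability at most $2N^{-6}$. On $E_0$, the entries of $U_2$ lie in $[-5,5]$, so every $\gamma_b$ is $10$-Lipschitz in $\ell_1$.

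An algorithm *succeeds* if, for every $U_1$ and $\overline U_2$, its output is correct with probability at least $1/2$.

## 3 Algorithm

**Theorem 3.1 (Main theorem).** For each $\kappa\in(0,1/2)$ there is $c_\kappa>0$ such that the following holds. Let $N^{-1/2+\kappa}\le\sigma\le c_\kappa/\sqrt L$ and $N^{-O(1)}\le\varepsilon<1$. To find an $\varepsilon$-optimal strategy in games with at most $N$ actions per player:

1. The optimal number of best-response queries is $N^{\Theta(L^2/\sigma^2)}$.
2. The optimal number of rounds against a worst-case mean-based agent of polynomial rate is $\exp\big(N^{\Theta(L^2/\sigma^2)}\big)$.

The upper bounds are Proposition 3.2 and the lower bounds are Theorem 4.1. Full proofs are in Appendix A.

### 3.1 Analysis of SparseSearch

Let $k=O(L^2/\sigma^2)$ be the integer from Theorem 5.1.

> **Algorithm 1: SparseSearch**
> 1. Set $D=\lceil40kN^3/(\varepsilon\sigma)\rceil$. Let $G$ be the set of $k$-sparse strategies whose coordinates are multiples of $1/D$.
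> 2. Obtain the best response $b(x)$ to every $x\in G$.
> 3. Output the $x\in G$ that maximizes $\langle a_{b(x)},x\rangle$.

**Proposition 3.2 (Correctness of SparseSearch).** Let $\varepsilon\in(0,1)$. Under Assumption 2.3, with probability at least $1-1/N$, Algorithm 1 outputs an $\varepsilon$-optimal strategy that has a unique best response. It makes $(N/\varepsilon)^{O(k)}$ non-adaptive queries. Against a mean-based agent of polynomial rate, the same guarantee takes $\exp\big((N/\varepsilon)^{O(k)}\big)$ rounds.

*Proof sketch.* After smoothing, every nonempty polytope contains a point of inverse-polynomial margin. Hence some near-optimal strategy has such a margin. Theorem 5.1 replaces it by a $k$-sparse strategy with no loss in margin, and that strategy can be rounded to $G$.

### 3.2 Analysis of FollowResponses

The local algorithm uses a query at $x$ as a membership test for $P_b$.

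> **Algorithm 2: FollowResponses**
> 1. Set $\nu=2^{-N}$ and $\omega=\nu^6$. For each $b$, draw $\xi_b$ uniformly from $[0,1]^m$ and set $\tilde a_b=a_b+\nu\xi_b/4$.
> 2. Query the uniform strategy $\mathbf 1/m$.
> 3. While some action $b$ has been returned by a query but not yet processed:
>    - Let $q$ be the first query that returned $b$, and set $o_b=(1-\nu/40)q+(\nu/40)\mathbf 1/m$.
>    - Maximize $\langle\tilde a_b,\cdot\rangle$ over $K_b=\{x\in P_b:x\ge\omega\mathbf 1\}$ to accuracy $\nu^5$ by membership queries, starting from the ball of radius $\nu^2$ around $o_b$. Call the result $x_b$.
> 4. Output the $x_b$ that maximizes $\langle a_b,x_b\rangle$.

**Theorem 3.3 (Correctness of FollowResponses).** Under Assumption 2.3, Algorithm 2 makes $\mathrm{poly}(N)$ queries. With probability $1-o(1)$, its output $\hat x$ satisfies
$$V(x')\le V(\hat x)+2^{-N}\qquad\text{whenever }\|x'-\hat x\|_1\le\sigma^5/L^6 .$$
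It can be run against fictitious play in $\exp(\mathrm{poly}(N))$ rounds.

*Proof sketch.* No action that was seen can improve on $\hat x$. By Theorem 5.1, $\hat x$ is nearly sparse, so the noise in the agent's utilities at $\hat x$ does not average out. As a result, few actions are close to best at $\hat x$, and it is unlikely that an unseen one is very close.

## 4 Lower bound

**Theorem 4.1 (Global lower bound).** Let $\kappa$ and $\sigma$ be as in Theorem 3.1, and let $\varepsilon<1$. Any algorithm that succeeds in finding an $\varepsilon$-optimal strategy needs $N^{\Omega(L^2/\sigma^2)}$ queries, or $\exp\big(N^{\Omega(L^2/\sigma^2)}\big)$ rounds against fictitious play. This holds even if the algorithm is told $\overline U_2$.

The game has one valuable action $\star$ and many decoys. The decoys are random sign vectors, and one of them beats $\star$ at every concentrated strategy. At a spread-out strategy, $\star$ wins only if its noise has a very large average, which is extremely unlikely for any fixed strategy. In $T$ rounds the average strategy travels a distance of at most $2\ln T$, so it effectively tests only $\mathrm{poly}(N)\ln T$ points.

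**Theorem 4.2 (Local lower bound).** For each $\kappa\in(0,1/2)$ there is $C_\kappa$ such that the following holds under Assumption 2.3. Let $\varepsilon<1/4$ and $C_\kappa\sigma L^{3/2}\le\delta\le2$, and set $H=\min\{\delta^2/\sigma^2,N^{1-2\kappa}\}$. Any algorithm that succeeds in finding an $(\varepsilon,\delta)$-local Stackelberg strategy needs $N^{\Omega(H)}$ queries, or $\exp\big(N^{\Omega(H)}\big)$ rounds against fictitious play.

Here we shrink the global instance into a $\delta$-ball around a new pure strategy. The principal's utility against every decoy pulls her toward that strategy.

**Remark 4.3.** ADY state their bound of $\mathrm{poly}\cdot\exp(1/(\varepsilon\delta))$ rounds without a condition on $\delta$. However, the neighbor search in their proof is analyzed only at radii below a singular-value parameter, for which their smoothed guarantee is exponentially small in $n$. Theorem 4.2 shows that some restriction on $\delta$ is necessary. For $\varepsilon=\delta=1/10$ and $\sigma=1/N$, it gives a lower bound of $\exp(\exp(N^{0.99}))$ rounds. We do not determine the local query complexity for radii between roughly $\sigma^5$ and $\sigma$.

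## 5 Smoothed analysis

Both algorithms rest on the following theorem.

**Theorem 5.1 (Smoothed commitments are sparse).** There is an integer $k=O(L^2/\sigma^2)$ with the following property. Fix any vectors $a_1,\dots,a_n\in\mathbb R^m$. Under Assumption 2.3, with probability at least $1-3N^{-6}$, the event $E_0$ holds and, for all $b\in[n]$ and $v\in\mathbb R$, every solution of
$$\max\{\gamma_b(x):x\in\Delta,\ \langle a_b,x\rangle\ge v\}\tag{1}$$
is $k$-sparse.

If $P_b$ is nonempty, taking $v=\max_{P_b}\langle a_b,\cdot\rangle$ shows that this maximum is attained at a $k$-sparse point. In particular, **there is a $k$-sparse exact Stackelberg strategy**. The probabilistic input is that independent Gaussians do not pile up just below a threshold.

**Lemma 5.2 (No pile-up).** Let $Z_i$ be finitely many independent Gaussians with arbitrary means and common standard deviation $s$. Write $M(h)=|\{i:Z_i\ge h\}|$. If $\lambda\ge1$ and $0<\tau\le s/(8\lambda)$, then for all $h\in\mathbb R$ and $K\ge0$,
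$$\Pr\big[M(h-\tau)>K+2M(h)\ \text{ and }\ Z_i-\mathbb EZ_i\le\lambda s\text{ for all }i\big]\le2^{-K}.$$

## References

- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.
- I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
- N. Ananthakrishnan, Y. Dagan, K. Yang. Learning local Stackelberg equilibria from repeated interactions with a learning agent. arXiv:2510.22471, 2025.
- F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, N. Gatti. The sample complexity of Stackelberg games. arXiv:2405.06977, 2024.
- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- A. Blum, N. Haghtalab, A. Procaccia. Learning optimal commitment to overcome insecurity. *NeurIPS*, 2014.
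- S. Boodaghians, J. Brakensiek, S. Hopkins, A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. *FOCS*, 2020.
- M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. *EC*, 2018.
- W. Brown, J. Schneider, K. Vodrahalli. Is learning in games good for the learners? *NeurIPS*, 2023.
- X. Chen, J. Peng, S. Zhang. Sparse solutions to random standard quadratic optimization problems. *Math. Program.*, 2013.
- J. Gan, M. Han, J. Wu, H. Xu. Robust Stackelberg equilibria. *EC*, 2023.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- N. Haghtalab, T. Lykouris, S. Nietert, A. Wei. Learning in Stackelberg games with non-myopic agents. *EC*, 2022.
- N. Haghtalab, C. Podimata, K. Yang. Calibrated Stackelberg games. *NeurIPS*, 2023.
- J. Jonasson. On the optimal strategy in a random game. *Electron. Commun. Probab.*, 2004.
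- J. Letchford, V. Conitzer, K. Munagala. Learning and approximating the optimal strategy to commit to. *SAGT*, 2009.
- R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.
- A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.
- S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- B. Peng, W. Shen, P. Tang, S. Zuo. Learning optimal strategies to commit to. *AAAI*, 2019.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

## Appendix A: Full proofs of results

### A.1 Proof of Lemma 5.2

On the event in question, an index with $h-\tau>\mathbb EZ_i+\lambda s$ contributes to neither count, so we discard all such indices. For the others, let $p_i=\Pr[h-\tau\le Z_i<h]$ and $q_i=\Pr[Z_i\ge h]$.

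The hazard rate of a standard Gaussian is increasing, and is at most $w+1$ at $w\ge0$. After standardization, the interval $[h-\tau,h]$ lies below $\lambda+1$, where the hazard rate is at most $3\lambda$. Hence
$$\frac{p_i+q_i}{q_i}\le e^{3\lambda\tau/s}\le e^{3/8}<\frac32 .$$

Let $X_i=\mathbb 1[h-\tau\le Z_i<h]-\mathbb 1[Z_i\ge h]$. Then $\mathbb E\,2^{X_i}=1+p_i-q_i/2\le1$, and $\sum_iX_i=M(h-\tau)-2M(h)$. Markov's inequality applied to $2^{\sum_iX_i}$ gives the claim. ∎

### A.2 Proof of Theorem 5.1

Set
$$\tau=\frac{\sigma}{8\Lambda},\qquad r=\left\lceil\frac{250}{\tau^2}\right\rceil,\qquad K=\lceil(r+14)\log_2N\rceil,\qquad k=320K .$$
Then $r=O(L/\sigma^2)$ and $k=O(L^2/\sigma^2)$.

**A finite family of tests.** Fix $b$. For $(s,h)\in\mathbb R^2$, let $d_i=s\,a_{b,i}-h$. If all $d_i\le10$, define the *pattern* of $(s,h)$ to be the set $J=\{i:d_i\ge-10\}$ together with the rounded values $\hat d_i=\tau\lfloor d_i/\tau\rfloor$ for $i\in J$.

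The pattern is determined by the position of $(s,h)$ relative to $O(m/\tau)$ lines. There are therefore $O(m^2/\tau^2)\le N^5$ patterns, and they do not depend on $W$.

Given a pattern and the empirical distribution $\hat y$ of a sequence of $r$ actions other than $b$, define
$$\hat z_i=u_{b,i}-(U_2\hat y)_i+\hat d_i\quad(i\in J),\qquad M_j(\hat y)=|\{i\in J:\hat z_i\ge j\tau\}| .$$
Conditionally on the columns other than $b$, the $\hat z_i$ are independent Gaussians with standard deviation $\sigma$. Apply Lemma 5.2 with $\lambda=\Lambda$ to every $b$, every pattern, every $\hat y$ and every integer $|j|\le22/\tau$. There are at most $N^{r+8}$ such tests. So with probability at least $1-3N^{-6}$, the event $E_0$ holds and every test satisfies
$$M_{j-1}(\hat y)\le K+2M_j(\hat y).\tag{2}$$
On $E_0$ we have $|\hat z_i|\le21$, so (2) also holds trivially for all other $j\in\mathbb Z$. From now on, fix such a $W$.

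**The dual solution.** Let $x$ solve (1). By linear programming duality and complementary slackness, there are a distribution $y$ on $[n]\setminus\{b\}$ and numbers $s\ge0$ and $h$ such that
$$u_{b,i}-(U_2y)_i+s\,a_{b,i}-h\le0\quad\text{for all }i,$$
with equality on the support of $x$. Since $|u_{b,i}-(U_2y)_i|\le10$, all $d_i$ are at most $10$, and the support of $x$ lies in $J$.

Using the pattern of this $(s,h)$, define $w_i$ for $i\in J$ by
$$u_{b,i}-(U_2y)_i+\hat d_i=-w_i\tau .$$
Then $w_i\ge0$ on $J$, and $w_i<1$ on the support of $x$. Writing $\Phi=\sum_{i\in J}4^{-w_i}$, we get $|\mathrm{supp}(x)|\le4\Phi$.

**Averaging over samples.** Let $\hat y$ be the empirical distribution of $r$ independent draws from $y$. Then $\hat z_i=-w_i\tau+e_i$, where $e_i=(U_2(y-\hat y))_i$. By Hoeffding's inequality,
$$\Pr[\pm e_i\ge\beta\tau]\le e^{-5\beta^2}\qquad(\beta\ge0).$$

Inequality (2) holds for every value of $\hat y$, so it also holds for the expectations $\overline M_j=\mathbb E\,M_j(\hat y)$. Let $S=\sum_{j\le0}4^j\overline M_j$, which is finite. Then
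$$S\le\sum_{j\le0}4^j\big(K+2\overline M_{j+1}\big)=\frac{4K}3+2\overline M_1+\frac S2 ,$$
so $S\le8K/3+4\overline M_1$.

We compare both sides with $\Phi$. First,
$$\overline M_1\le\sum_{i\in J}e^{-5(1+w_i)^2}\le e^{-5}\Phi .$$
Second, if $e_i\ge-\tau$, then index $i$ is counted in $M_j(\hat y)$ for $j=\lfloor-w_i-1\rfloor$, where it has weight at least $4^{-w_i-2}$. Hence $S\ge(1-e^{-5})\Phi/16$. Combining these,
$$\Big(\frac{1-e^{-5}}{16}-4e^{-5}\Big)\Phi\le\frac{8K}3 .$$
The coefficient on the left exceeds $1/30$. Therefore $\Phi\le80K$ and $|\mathrm{supp}(x)|\le k$. ∎

### A.3 Proof of Proposition 3.2

We have $|G|\le(N(D+1))^k=(N/\varepsilon)^{O(k)}$. Set $g_0=\sigma/N^3$ and $\zeta=\sigma/(N^4|G|)$.

**Two margin bounds.** Let $\Gamma_b=\max_{x\in\Delta}\gamma_b(x)$. The component of the noise in $u_b$ along $\mathbf 1$ is $Z\mathbf 1$, where $Z\sim\mathcal N(0,\sigma^2/m)$ is independent of the remaining noise. It adds exactly $Z$ to $\Gamma_b$. So $\Pr[0\le\Gamma_b<g_0]\le g_0\sqrt N/\sigma$. Except with probability $N^{-3/2}$, every nonempty $P_b$ therefore has $\Gamma_b\ge g_0$.

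For fixed $x$ and $b\ne c$, the Gaussian $\langle u_b-u_c,x\rangle$ has standard deviation at least $\sigma/\sqrt N$. It lies in $(-\zeta,\zeta)$ with probability at most $\zeta\sqrt N/\sigma$. Except with probability $N^{-3/2}$, every $x\in G$ therefore has a unique best response, with margin at least $\zeta$.

**The grid contains a good strategy.** Assume these two events and that of Theorem 5.1. Let $x^\star$ be a Stackelberg strategy with response $b$, and let $x^\circ$ maximize $\gamma_b$. By concavity, $(1-\varepsilon/2)x^\star+(\varepsilon/2)x^\circ$ has margin at least $\varepsilon g_0/2$. Its value against $b$ is at least $v=\mathrm{StackVal}-\varepsilon/2$.

A solution of (1) satisfies both bounds and is $k$-sparse. Rounding it to $G$ moves it by at most $k/D\le\varepsilon g_0/40$ in $\ell_1$. The rounded point has positive margin for $b$ and is $\varepsilon$-optimal. Hence the output is $\varepsilon$-optimal too.

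**Simulating the queries.** Wait until a round $t_0\ge1$ after which $\mu_t\le\zeta/4$. We can take $\ln t_0=O(\ln(1/\zeta))$. To query $x\in G$ at time $t$, play $x$ until time $t'=\lceil40/\zeta\rceil t$.

Then $\|\bar x^{(t')}-x\|_1\le\zeta/20$, so $b(x)$ has margin at least $\zeta/2$ at $\bar x^{(t')}$. The agent plays $b(x)$ in round $t'+1$, except with probability $N\zeta/4$. Over all of $G$, these errors have total probability at most $N^{-3}$, so the overall failure probability is below $1/N$. The number of rounds is at most $t_0\lceil40/\zeta\rceil^{|G|}+1$. ∎

### A.4 Proof of Theorem 3.3

We use the following form of optimization from membership queries (Grötschel et al., 1988, Section 4.3). Let $K$ be a convex body of diameter at most $2$ and dimension less than $N$, which contains a given ball of radius $r$. Suppose we have a membership oracle that is correct off the boundary of $K$. Then a deterministic algorithm finds a point of $K$ that maximizes a given objective in $[0,2]^m$ to accuracy $\zeta$, using $\mathrm{poly}(N,\log(1/(r\zeta)))$ queries. (Their algorithm returns a point near $K$, which can be pulled into $K$ toward the center of the ball.)

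We cut off each call at this query bound, and set $x_b=o_b$ if the call does not return a strategy. Points that violate $x\ge\omega\mathbf 1$ are rejected without a query. Every run thus makes at most $Q=\mathrm{poly}(N)$ queries, all satisfying $q\ge\omega\mathbf 1$.

For an action $c$, let $R_c$ be the run with the same $\xi$ in which the oracle ignores $c$, and let $x^c$ be its output. This run is independent of $u_c$. The true run makes the same queries as $R_c$, up to and including the first one that returns $c$.

**Step 1: seen actions are optimized correctly.** For each query $q$ of $R_c$, we have $\Pr[0\le\gamma_c(q)<\nu]\le\nu\sqrt N/\sigma$. So, except with probability $\sqrt\nu$, every action has margin at least $\nu$ at the query where it is first seen.

On this event and $E_0$, the point $o_b$ has margin at least $\nu/2$ and coordinates at least $\nu/(40N)$. The starting ball, taken in the affine hull of $\Delta$, thus lies in $K_b$. By concavity, $\gamma_b>0$ on the interior of $K_b$, so the membership oracle is valid.

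Mixing any point of $P_b$ with weight $40N\nu^5$ of $o_b$ puts it in $K_b$. Hence $x_b\in P_b$ is $\nu^4$-optimal for $\tilde a_b$ over all of $P_b$. For every seen $b$ and every $x'\in P_b$, it follows that
$$\langle a_b,x'\rangle\le\langle a_b,x_b\rangle+\nu/4+\nu^4\le V(\hat x)+\nu.\tag{3}$$

**Step 2: the output is nearly sparse.** Fix $W$ and a nonempty $P_b$. Define the convex function $F(\xi)=\max_{x\in P_b}\langle4a_b/\nu+\xi,x\rangle$. Writing $\mathbf e_i$ for a basis vector, every $\nu^4$-optimal $x$ satisfies
$$F(\xi_b\pm\nu\mathbf e_i)\ge F(\xi_b)-4\nu^3\pm\nu x_i .$$
This confines $x_i$ to an interval of length $(D_i+8\nu^3)/\nu$, where
$$D_i=F(\xi_b+\nu\mathbf e_i)+F(\xi_b-\nu\mathbf e_i)-2F(\xi_b)\ge0 .$$

The increments $F(\xi+\nu\mathbf e_i)-F(\xi)$ lie in $[0,\nu]$. The integral of $D_i$ over $\xi_{b,i}\in[0,1]$ telescopes to a difference of two integrals of these increments, each over an interval of length $\nu$. So $\mathbb ED_i\le\nu^2$.

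The $\nu^4$-optimal set therefore has expected $\ell_1$ diameter at most $2N\nu$. Except with probability $2N^2\sqrt\nu$, this diameter is at most $\sqrt\nu$ for every $b$. On the event of Theorem 5.1 for the vectors $\tilde a_b$, each of these sets contains a $k$-sparse point. Hence $\hat x$ is within $\sqrt\nu$ of a $k$-sparse strategy. In particular, $\|\hat x\|_\infty\ge1/(2k)$.

**Step 3: few actions are close to best.** Let $\tau'=\sigma/(8k\Lambda)$ and $g=\tau'/4$. For a fixed $k$-sparse $x$, apply Lemma 5.2 to $Z_c=\langle u_c,x\rangle$, with $s=\sigma\|x\|_2$ and $\lambda=\Lambda/\|x\|_2$. The deviation condition holds on $E_0$, and $\tau'\le s/(8\lambda)$ because $\|x\|_2^2\ge1/k$.

Take a union bound over a $(\tau'/100)$-net of the $k$-sparse strategies and all thresholds in $(\tau'/2)\mathbb Z\cap[-6,6]$. There are $N^{O(k)}$ cases, so a value $K'=O(kL)$ gives total failure probability $N^{-6}$.

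At a net point, use the first threshold strictly above $\max_cZ_c$, where the count is zero. This shows that at most $K'$ actions are within $\tau'/2$ of the best. The output $\hat x$ is within $\tau'/50$ of a net point, and moving that far changes each utility by at most $\tau'/10$. Hence at most $K'$ actions have $\gamma_c(\hat x)>-g$.

Let $\mathcal E$ be the intersection of $E_0$ with the events of Steps 1–3. It fails with probability $O(N^{-6})$.

**Step 4: unseen actions are far from best.** Let $\delta=\sigma^5/L^6$ and $d=11\delta$. For an interval $I$, let $A_c(I)$ be the event that:

- $c$ is unseen in the true run, so that $\hat x=x^c$;
- $\|x^c\|_\infty\ge1/(2k)$;
- $-\gamma_c(x^c)\in I$.

Condition on $\xi$ and on the columns other than $c$. This fixes $R_c$. Suppose $x^c_i\ge1/(2k)$ for some $i$, since otherwise all these events are empty. Lowering $W_{ic}$ cannot make the oracle return $c$ at a query where it did not before. So for $0\le j<\lfloor g/d\rfloor$, lowering $W_{ic}$ by $jd/(\sigma x^c_i)$ maps $A_c([0,d))$ into $A_c([jd,(j+1)d))$.

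The shift is at most $2kg/\sigma=1/(16\Lambda)$. When $|W_{ic}|\le\Lambda$, it reduces the Gaussian density by a factor of at most $2$. The target events are disjoint, so
$$\lfloor g/d\rfloor\,\Pr\big[A_c([0,d))\cap E_0\big]\le2\Pr\big[A_c([0,g))\big].$$
By Step 3, $\sum_c\Pr[A_c([0,g))]\le K'+N\Pr[\neg\mathcal E]\le K'+1$. Hence
$$\sum_c\Pr\big[A_c([0,d))\cap E_0\big]=O\Big(\frac{K'\delta}g\Big)=O\Big(\frac{\delta L^{11/2}}{\sigma^5}\Big)=o(1).$$

On $\mathcal E$, some seen action is a best response to $\hat x$, so every unseen $c$ has $\gamma_c(\hat x)\le0$. Thus, with probability $1-o(1)$, every unseen $c$ has $\gamma_c(\hat x)\le-11\delta$. By the Lipschitz bound, none of them is a best response within distance $\delta$ of $\hat x$. Together with (3), this proves the guarantee.

**Fictitious play.** To query $q\ge\omega\mathbf 1$ at time $t\ge1$, set $t'=\lceil2/\omega\rceil t$ and play the strategy $(t'q-t\bar x^{(t)})/(t'-t)\in\Delta$ until time $t'$. The average is then exactly $q$, and one more round reveals the answer. Each query multiplies the time by $2^{O(N)}$, so the total is $2^{O(NQ)}$ rounds. ∎

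### A.5 Proof of Theorem 4.1

We first show that a well-hidden action cannot be found. Call the last action $\star$ and the others *decoys*.

**Lemma A.1 (Hidden action).** Consider a random game and an event $\mathcal G$ on which the entries of $U_2$ lie in $[-5,5]$. Let $\rho>0$. Suppose that every strategy $x$ computed from the algorithm's input, its coins and the decoy columns satisfies
$$\Pr[\mathcal G\text{ and }\gamma_\star(x)\ge-\rho]\le\pi .\tag{4}$$
Then, after $Q$ queries, the algorithm outputs a point of $P_\star$ with probability at most $\Pr[\neg\mathcal G]+(Q+1)\pi$. After $T$ rounds against fictitious play, it does so with probability at most $\Pr[\neg\mathcal G]+(2+20\ln T/\rho)\pi$.

*Proof.* Run the algorithm against an agent that ignores $\star$. Inequality (4) applies to each query of this run and to its output. If $\gamma_\star<0$ at all these points, then the true run is identical and its output is not in $P_\star$.

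For fictitious play, $\|\bar x^{(t)}-\bar x^{(t-1)}\|_1\le2/t$. The averages in the run without $\star$ thus form a path of length at most $2\ln T$. Choose at most $1+20\ln T/\rho$ points on it so that every average is within $\rho/10$ of one of them. If $\mathcal G$ holds and $\gamma_\star<-\rho$ at these points, then $\gamma_\star<0$ at every average, and the true run is again identical. Apply (4) to the chosen points and to the output. ∎

We use the following theorem of Montgomery-Smith (1990). For $R>0$, define the norm
$$\Psi(x)=\min\{\|x'\|_1+R\|x''\|_2:\ x'+x''=x\}.$$
There is an absolute constant $c_0\in(0,1)$ such that, for all $x$ and $R$, a uniformly random sign vector $\chi$ satisfies
$$\Pr[\langle\chi,x\rangle\ge c_0\Psi(x)]\ge c_0e^{-R^2/c_0}.\tag{5}$$

**The game.** Constants below may depend on $\kappa$. Set
$$n=N,\quad m=\lceil N^{1-\kappa}\rceil,\quad R^2=\frac{c_0\kappa L}2,\quad\alpha=\frac{c_0}8,\quad\ell=\Big\lceil\frac{c_1L^2}{\sigma^2}\Big\rceil,\quad\rho=\sqrt{\frac{2L}\ell},$$
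where $c_1\le1$ is a small constant. Take $c_\kappa\le\alpha/8$. Note that $\sigma/\sqrt L\le\rho=O(\sigma/\sqrt L)$.

Define $\theta$ by $\Pr[\mathcal N(0,1)\ge\theta]=\ell/m$. Since $1/N\le\ell/m\le N^{-\kappa+o(1)}$, we have $\kappa L\le\theta^2\le2L$.

With independent random sign vectors $\chi_c$, the agent's columns are
$$u_c=\tfrac12\mathbf 1+\tfrac14\chi_c+\sigma W_c\quad\text{(decoys)},\qquad u_\star=\big(\tfrac12-\sigma\theta+2\rho\big)\mathbf 1+\sigma w,$$
where $w=W_\star$. All unperturbed entries lie in $[1/4,3/4]$. The principal receives $1$ against $\star$ and $0$ against every decoy. Write $f(x)=\max_{c\ne\star}\langle u_c,x\rangle-\frac12$.

Let $\mathcal G$ be the intersection of $E_0$ with the three properties below. We check that it has probability $1-o(1)$.

**(i) The decoys penalize concentration: $f(x)\ge\alpha\Psi(x)$ for all $x\in\Delta$.** Fix $x$. By (5) and the symmetry of $W_c$, each decoy independently satisfies $\langle u_c,x\rangle-\frac12\ge2\alpha\Psi(x)$ with probability at least $c_0N^{-\kappa/2}/2$.

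The simplex has a $(1/N)$-net in $\ell_1$ of size at most $(3N)^m$. The probability that $f<2\alpha\Psi$ at some net point is at most
$$(3N)^m\exp\big(-c_0N^{-\kappa/2}(N-1)/2\big)=o(1).$$
On $E_0$, the function $f$ is $5$-Lipschitz. The norm $\Psi$ is $1$-Lipschitz, and $\Psi(x)\ge\|x\|_2\ge N^{-1/2}$. So every $x\in\Delta$ has $f(x)\ge2\alpha\Psi(x)-6/N\ge\alpha\Psi(x)$.

**(ii) The action $\star$ can be induced with margin $\rho$.** Let $S=\{i:w_i\ge\theta\}$, and let $x_S$ be uniform on $S$. Since $\mathbb E|S|=\ell\to\infty$, we have $|S|\ge\ell/2$ with probability $1-o(1)$.

Given such a $w$, each $\langle u_c,x_S\rangle-\frac12$ is centered and sub-Gaussian with variance proxy at most $1/(2\ell)$. It exceeds $\rho$ with probability at most $e^{-\rho^2\ell}=N^{-2}$. So $f(x_S)\le\rho$ with probability $1-o(1)$. Since $\langle u_\star,x_S\rangle-\frac12\ge2\rho$, we get $\gamma_\star(x_S)\ge\rho$.

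**(iii) Concentration does little for $\star$: $\langle u_\star,x\rangle-\frac12\le2\rho+\frac\alpha2\Psi(x)$ for all $x\in\Delta$.** Let $e_i=\max(w_i-\theta,0)$. The Gaussian hazard rate beyond $\theta$ is at least $\theta$. So, given $w_i\ge\theta$, the excess $e_i$ is dominated by an exponential variable of rate $\theta$.

It follows that $\|e\|_2^2$ has mean at most $2\ell/\theta^2$ and variance at most $24\ell/\theta^4$. By Chebyshev's inequality, $\|e\|_2\le2\sqrt\ell/\theta$ with probability $1-o(1)$. For small enough $c_1$, this gives
$$\sigma\|e\|_2\le2\sqrt{2c_1L/\kappa}\le\alpha R/2 .$$
On $E_0$ we also have $\sigma\|e\|_\infty\le\sigma\Lambda\le\alpha/2$. These two bounds imply $\sigma\langle e,x\rangle\le\frac\alpha2\Psi(x)$. The claim follows from $\langle w,x\rangle\le\theta+\langle e,x\rangle$.

**The action $\star$ is hidden.** For each $x$, fix a decomposition $x=x'+x''$ that attains $\Psi(x)$. Suppose that $\mathcal G$ holds and $\gamma_\star(x)\ge-\rho$. By (i) and (iii), $\Psi(x)\le6\rho/\alpha$. Hence
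$$\|x'\|_1\le\frac{6\rho}\alpha,\qquad\|x''\|_2^2\le\frac{36\rho^2}{\alpha^2R^2}=O(1/\ell).\tag{6}$$

Since $f(x)\ge0$, we also have $\langle w,x\rangle\ge\theta-3\rho/\sigma=\theta-o(1)$. Moreover, $|\langle w,x'\rangle|\le6\Lambda\rho/\alpha=O(\sigma)$. Therefore $\langle w,x''\rangle\ge\theta/2$.

Now let $x$ be independent of $w$. Condition (6) depends only on $x$. Given any $x$ that satisfies it,
$$\Pr\big[\langle w,x''\rangle\ge\theta/2\big]\le\exp\big(-\Omega(\theta^2\ell)\big).$$
So (4) holds with $\pi=N^{-\Omega(L^2/\sigma^2)}$. This remains true when $\overline U_2$ is part of the input, because $\overline U_2$ is independent of $w$.

**Conclusion.** On $\mathcal G$, the Stackelberg value is $1$ and every $\varepsilon$-optimal strategy lies in $P_\star$. An algorithm that succeeds for every $\overline U_2$ also succeeds on average over the signs $\chi_c$. Lemma A.1 then gives $Q=\Omega(1/\pi)$ and $\ln T=\Omega(\rho/\pi)$. Since $\rho\ge1/N$, both bounds are $N^{\Omega(L^2/\sigma^2)}$. ∎

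### A.6 Proof of Theorem 4.2

**The game.** Let $\sigma'=\max\{40\sigma L/\delta,\ N^{-1/2+\kappa}\}$. For large enough $C_\kappa$, we have $\sigma\le\sigma'\le c_\kappa/\sqrt L$. Take the game of Section A.5 with noise level $\sigma'$. Its parameters satisfy
$$\rho\ge\sigma'/\sqrt L\ge10\sigma\Lambda/\delta,\qquad\pi=N^{-\Omega(L^2/\sigma'^2)}\le N^{-\Omega(H)} .$$

Split its noise into independent parts of variances $\sigma^2$ and $\sigma'^2-\sigma^2$. Absorb the second part into $\overline U_2$, which the algorithm is not told. Since $\sigma'\Lambda\le1/4$, the resulting matrix has entries in $[0,1]$ with probability $1-o(1)$. A successful algorithm is therefore correct on this random game with probability at least $1/2-o(1)$.

Add an action $0$ for the principal. In row $0$, the agent's unperturbed utility is $\frac12$ for every decoy and $\frac12-3\sigma\Lambda$ for $\star$, and the noise level is $\sigma$. The principal receives $1$ against $\star$. Against a decoy, she receives $\frac12$ if she plays action $0$, and nothing otherwise.

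Add to $\mathcal G$ the requirement that the noise in row $0$ is at most $\sigma\Lambda$ in absolute value. On $\mathcal G$, every decoy beats $\star$ in that row by an amount in $[\sigma\Lambda,5\sigma\Lambda]$.

**The action $\star$ is still hidden.** Write a strategy as $z=(1-s)\mathbf e_0+sx$, where $x$ is a strategy of the old game (uniform if $s=0$). On $\mathcal G$, the new margin $\tilde\gamma_\star$ satisfies
$$s\gamma_\star(x)-5\sigma\Lambda\ \le\ \tilde\gamma_\star(z)\ \le\ s\gamma_\star(x)-(1-s)\sigma\Lambda .\tag{7}$$
Both $\rho$ and $\sigma\Lambda$ exceed $\sigma$. So $\tilde\gamma_\star(z)\ge-\sigma$ implies $\gamma_\star(x)\ge-\rho$. Hence (4) holds in the new game, with $\sigma$ in place of $\rho$ and the same $\pi$.

**Every local equilibrium induces $\star$.** Assume $\mathcal G$. By (7) and property (ii), the strategy $z^\star=(1-\delta/2)\mathbf e_0+(\delta/2)x_S$ lies in $P_\star$. Consider any $z\notin P_\star$, so that $V(z)=(1-s)/2$.

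- If $s\ge\delta/2$, move mass $\delta/2$ to action $0$. This is a deviation of length $\delta$, and it gains at least $\delta/4>\varepsilon\delta$.
- If $s<\delta/2$, then $\|z-z^\star\|_1\le\delta$, and moving to $z^\star$ gains at least $1/2>\varepsilon\delta$.

So every $(\varepsilon,\delta)$-local Stackelberg strategy lies in $P_\star$. Lemma A.1 gives $Q=\Omega(1/\pi)$ and $\ln T=\Omega(\sigma/\pi)$. Since $\sigma\ge1/N$ and $H\to\infty$, both bounds are $N^{\Omega(H)}$. ∎
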